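# Pooled Group Basis Pursuit Without Identifiability: Sharp Guarantees on Selection and Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooled Group Basis Pursuit (PGBP) computes a group sparse code and keeps only the $\ell_2$ norms of its groups. We ask whether these norms can be right when the code itself is wrong. Consider a Gaussian dictionary in dimension $N$ with $k$ groups of size $m\gg\log k$, of which $s$ are active. For $N\ll sm$, no estimate is correlated with a random code. We prove that nevertheless (i) PGBP selects exactly the active groups of a signal with equal group energies once $N$ exceeds $N_*=2s\sqrt m\,(\sqrt{\log k}+\sqrt{\log s})$, and (ii) no decoder does so below $N_*$. For $N$ between $N_*$ and $o(sm)$, we also show that (iii) PGBP withstands the largest white box $\ell_2$ attack that any decoder can withstand, including the leading constant, and (iv) its output is asymptotically one quadratic layer followed by a ReLU. In this range the pooled code estimates the *squares* of the true group norms.

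## 1 Introduction

Guarantees for sparse coding under adversarial attacks usually have two steps. One shows that the pursuit stays close to the true code, and then that a classifier with enough margin keeps its decision [Romano et al., 2020]. Szeghy et al. [2022] follow this route for Group Basis Pursuit (GBP), assuming that the active subdictionary has full column rank. They also introduce the pooled variant PGBP. It performs well in experiments outside the scope of their theory, and feedforward networks approximate it well. They leave its analysis open.

The pooled code has $s$ nonzero entries, while the code has $sm$. This suggests that the first step may be unnecessary: *can pooling extract the right answer from a code that cannot be recovered?*

The measurement bounds for the Group LASSO that we know of need $N$ of order at least $sm$. This holds for estimation [Huang and Zhang, 2010; Rao et al., 2011] and for selection [Lounici et al., 2011; Obozinski et al., 2011]. The analysis of group thresholding by Bajwa and Mixon [2012] also assumes $N\ge 2sm$. Poon and Peyré [2023] weaken the injectivity assumption in deterministic support criteria, for codes that are themselves recoverable.

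The closest work is by Ramesh et al. [2019; 2021]. They observe $m$ vectors with a common support through independent matrices, which amounts to a block diagonal dictionary. In our notation, they show that order $s\sqrt{m\log k}$ measurements in total are necessary for selection, and that thresholding a quadratic statistic attains this order. The rate, and the observation that selection can survive when estimation fails, are therefore due to them. Their bounds leave the constants open, and they concern neither the Group LASSO nor attacks.

Our contributions, for dense Gaussian dictionaries, are the following:

- we determine every entry of the pooled code for $N\ll sm$, simultaneously over all attacks of the relevant size;
- we lower the dimension known to suffice for exact selection by the Group LASSO by a factor of order $\sqrt{m/\log k}$;
- we find the sharp selection threshold over all decoders, and show that PGBP attains it without knowing $s$;
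- we find the largest tolerable attack over all decoders, and show that PGBP attains this too.

Section 2 states the results, Section 3 discusses them, and Section 4 concludes. The proofs are in Appendix A.

## 2 Theory

### 2.1 Background and Notation

The dictionary is $D=[D_1,\dots,D_k]$, where the blocks $D_g\in\mathbb R^{N\times m}$ have independent $\mathcal N(0,1/N)$ entries. The clean signal is $X=D\Gamma$ and the input is $Y=X+E$. The attack $E$ may depend on $D$ and $\Gamma$. We write $\|\cdot\|$ for the Euclidean and operator norms.

Let $S$ be the set of active groups, $s=|S|$, and let $e_g=\|\Gamma_g\|^2$ be the *energy* of group $g$. All limits are taken as $k\to\infty$. Throughout we assume
$$s\to\infty,\qquad s\le k/2,\qquad \log k=o(m),\qquad \sum_g e_g\to1,\qquad \max_g e_g=O(1/s).$$
The code is *flat* if $\max_{g\in S}|se_g-1|\to0$. The abbreviation w.h.p. means with probability tending to one, and $\zeta\in(0,1)$ is an arbitrary constant.

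The positive results hold for every fixed code. The lower bounds use the *Gaussian model* $\mathcal M_s$, in which $S$ is a uniform $s$-set and the active coefficients are independent $\mathcal N(0,1/(sm))$. Such codes are flat in probability, so the positive results apply to them as well.

With the $\ell_{1,2}$ norm, GBP minimizes $\frac12\|Y-D\bar\Gamma\|^2+\gamma\sum_g\|\bar\Gamma_g\|$. We choose its weight through the square-root form [Belloni et al., 2011; Bunea et al., 2014]:
$$\hat\Gamma\in\operatorname*{argmin}_{\bar\Gamma}\ \|Y-D\bar\Gamma\|+\kappa\sum_g\|\bar\Gamma_g\|,\qquad \kappa^2=\frac mN+\lambda. \tag{SGBP}$$
A minimizer with nonzero residual solves GBP with $\gamma=\kappa\|Y-D\hat\Gamma\|$. A minimizer with zero residual solves the equality constrained version. The *pooled code* is $\Gamma_{PGBP}=(\|\hat\Gamma_g\|)_{g\le k}$.

Finally, put
$$b_k=\frac{2\sqrt{m\log k}}N,\qquad b_s=\frac{2\sqrt{m\log s}}N,\qquad N_*=2s\sqrt m\left(\sqrt{\log k}+\sqrt{\log s}\right).$$
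Then $s(b_k+b_s)=N_*/N$ and $N_*=o(sm)$.

### 2.2 Theoretical Results

We begin by computing the pooled code.

**Theorem 1.** *Assume that*

a) $N_*=O(N)$, $N=o(sm)$, $0\le\lambda=O(1/s)$ *and* $\varepsilon=O(\sqrt{N/m}\,/s)$,

b) $\lambda\ge b_k+\zeta/s$.

*Then w.h.p., uniformly over all $\|E\|\le\varepsilon$ and all minimizers of (SGBP),*

1) *the residual is nonzero,*

2) $2\kappa\|\hat\Gamma_g\|=\big(\|D_g^TY\|^2-\kappa^2\|Y\|^2+o(1/s)\big)_+$ *uniformly in $g$,*

3) $\sum_g\big|2\kappa\|\hat\Gamma_g\|-e_g\big|\le s(\lambda+b_s)+o(1)$.

With equality in b), the bound in 3) is $N_*/N+\zeta+o(1)$. So a linear classifier of the energies with $\|w\|_\infty\le1$ keeps its decision on $2\kappa\Gamma_{PGBP}$ whenever its margin exceeds this bound. In the same regime the code itself is lost, by the following elementary fact.

**Proposition 2.** *In $\mathcal M_s$, every unit vector $u$ computed from $(D,X,S)$ satisfies $\mathbb E\langle u,\Gamma\rangle^2\le (N+1)/(sm)$.*

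Next we locate the selection threshold. Here there is no upper restriction on $N$, and the tuning does not involve $s$.

**Theorem 3.** *Let $E=0$ and $\lambda=(2\sqrt{mx}+2x)/N$, where $x=\log k+\log\log k$.*

1) *If $\Gamma$ is flat and $N\ge(1+\zeta)N_*$, then w.h.p. every minimizer of (SGBP) has $\operatorname{supp}\Gamma_{PGBP}=S$.*

2) *If $N\le(1-\zeta)N_*$, then in $\mathcal M_s$ every decoder recovers $S$ from $(D,X)$ with probability $o(1)$.*

We say that a decoder *withstands* $\varepsilon$ if it returns $S$ from $(D,X+E)$ for all $\|E\|\le\varepsilon$. Define
$$\rho=\frac1s\Big(1-\frac{N_*}N\Big),\qquad \varepsilon_*=\frac{1}{4s}\sqrt{\frac Nm}\Big(1-\frac{N_*}N\Big).$$

**Theorem 4.** *Let $N\ge(1+\zeta)N_*$ and $N=o(sm)$. For flat $\Gamma$, w.h.p.,*

1) *with $\lambda=b_k+\rho/2$, returning the support of $\Gamma_{PGBP}$ withstands $(1-\zeta)\varepsilon_*$;*

2) *with $\lambda=b_k+\rho/4$, returning its $s$ largest entries withstands $(1-\zeta)\sqrt2\,\varepsilon_*$.*

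*Conversely, every decoder has probability at most $\frac12+o(1)$ of withstanding*

3) *$(1+\zeta)\varepsilon_*$ in the equal mixture of $\mathcal M_s$ and $\mathcal M_{s+1}$;*

4) *$(1+\zeta)\sqrt2\,\varepsilon_*$ in $\mathcal M_s$.*

The proof of 1) allows an error $o(1/s)$ in $\lambda$, so one tuning serves both components of the mixture in 3). Knowing the exact number of active groups is thus worth a factor of precisely $\sqrt2$, and PGBP is optimal with and without this knowledge.

## 3 Discussion

The results bear on three aspects of pooling.

1. *Accuracy.* For $N_*\ll N\ll sm$, the GBP code is asymptotically orthogonal to a random true code, while its group norms recover the energies to any fixed accuracy. An argument that first bounds $\|\hat\Gamma-\Gamma\|$ cannot detect this.
2. *Scale.* The pooled code is proportional to $\|\Gamma_g\|^2$. A classifier designed for the true norms should therefore be given its square root.
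3. *Feedforward estimation.* Theorem 1 replaces the optimization by an explicit quadratic layer. Our proof shows that this layer, a form of group thresholding, also attains the radii of Theorem 4.

For example, let $s=m=\sqrt k$. Full column rank then requires $N\ge k$, while the selection threshold is $(2+\sqrt2)k^{3/4}\sqrt{\log k}$.

## 4 Conclusions

For Gaussian dictionaries with large groups, pooled pursuit does not need an identifiable code. It selects the active groups as soon as any method can, and for $N=o(sm)$ it tolerates attacks as large as any method does.

The results are asymptotic, and we report no experiments. They do not cover learned dictionaries or the groups of size 4 and 8 used by Szeghy et al. The guarantees are uniform over attacks but not over codes, which is unavoidable because $D_S$ has a kernel. We have not determined the optimal radius for $N$ comparable to $sm$.

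## References

- F. Bach. Consistency of the group Lasso and multiple kernel learning. *JMLR*, 2008.
- W. Bajwa and D. Mixon. Group model selection using marginal correlations: the good, the bad and the ugly. arXiv:1210.2440, 2012.
- A. Belloni, V. Chernozhukov and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 2011.
- A. Bhagoji, D. Cullina and P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
- F. Bunea, J. Lederer and Y. She. The group square-root Lasso. *IEEE Trans. Inf. Theory*, 2014.
- N. El Karoui, D. Bean, P. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.
- J. Huang and T. Zhang. The benefit of group sparsity. *Ann. Statist.*, 2010.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
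- K. Lounici, M. Pontil, S. van de Geer and A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.*, 2011.
- G. Obozinski, M. Wainwright and M. Jordan. Support union recovery in high-dimensional multivariate regression. *Ann. Statist.*, 2011.
- C. Poon and G. Peyré. Super-resolved Lasso. arXiv:2311.09928, 2023.
- L. Ramesh, C. Murthy and H. Tyagi. Sample-measurement tradeoff in support recovery under a subgaussian prior. arXiv:1912.11247, 2019.
- L. Ramesh, C. Murthy and H. Tyagi. Phase transitions for support recovery from Gaussian linear measurements. arXiv:2102.00235, 2021.
- N. Rao, B. Recht and R. Nowak. Tight measurement bounds for exact recovery of structured sparse signals. arXiv:1106.4355, 2011.
- Y. Romano, A. Aberdam, J. Sulam and M. Elad. Adversarial noise attacks of deep learning architectures: stability analysis via sparse-modeled signals. *J. Math. Imaging Vis.*, 2020.
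- D. Szeghy, M. Aslan, Á. Fóthi, B. Mészáros, Z. Milacski and A. Lőrincz. Structural extensions of Basis Pursuit: guarantees on adversarial robustness. arXiv:2205.08955, 2022.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory*, 2009.

## A Proofs of the Theorems

After fixing notation in A.1, we describe the pursuit by one weight per group, as in multiple kernel learning [Bach, 2008]. In A.2 we compute these weights by leaving out one group, in the spirit of El Karoui et al. [2013]. The positive results follow in A.3 and A.4, and the lower bounds in A.5.

### A.1 Notations and standard facts

An estimate holds *with overwhelming probability* (w.o.p.) if, for every fixed $C$, it holds with probability $1-O(k^{-C})$, with implied constants depending on $C$. Such estimates survive a union bound over polynomially many events. We use the following facts, in which $Z$ is a standard Gaussian vector. For (F1), (F3) and (F4), see Vershynin [2018].

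- **(F1)** An $\ell$-Lipschitz function of $Z$ is w.o.p. within $O(\ell\sqrt{\log k})$ of its mean.
- **(F2)** Each of the events $\chi_n^2\ge n+2\sqrt{nx}+2x$ and $\chi_n^2\le n-2\sqrt{nx}$ has probability at most $e^{-x}$ [Laurent and Massart, 2000]. If $x\to\infty$ and $x=o(n)$, both probabilities are $e^{-(1+o(1))x}$, by Cramér's moderate deviation theorem.
- **(F3)** A standard Gaussian $N\times n$ matrix $G$ satisfies $\|GG^T-nI\|=O(\sqrt{n(N+x)}+N+x)$ with probability at least $1-2e^{-x}$.
- **(F4)** W.o.p., $Z^TRZ-\operatorname{tr}R=O(\|R\|_F\sqrt{\log k}+\|R\|\log k)$.
- **(F5)** For $P=\mathcal N(0,I)$, the quadratic Wasserstein distance satisfies $\mathcal W_2(Q,P)^2\le2\,\mathrm{KL}(Q\|P)$ [Talagrand, 1996].

By convex duality, the value of (SGBP) restricted to the groups in $J$ is
$$h_J(Y)=\max_{\nu\in K_J}\langle Y,\nu\rangle,\qquad K_J=\{\nu:\|\nu\|\le1,\ \|D_g^T\nu\|\le\kappa\text{ for }g\in J\}.$$
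A code $\hat\Gamma$ supported in $J$, with residual $r$, and a vector $\nu\in K_J$ are both optimal if and only if
$$r=\|r\|\nu,\qquad \kappa\hat\Gamma_g=\|\hat\Gamma_g\|D_g^T\nu\quad(g\in J). \tag{1}$$
This gives the usual *witness principle* [Wainwright, 2009]. If a dual solution for $J$ has $\|D_g^T\nu\|<\kappa$ for all $g\notin J$, then the full and restricted programs have the same minimizers.

For a fixed group $g$, put $a=\sqrt{e_g}$. Rotate its coordinates so that $D_g=[d,D']$ and $D_g\Gamma_g=ad$. Let $\mathcal F_g$ be generated by $d$ and the other blocks. Then $X$ is $\mathcal F_g$-measurable, $D'$ is independent of $\mathcal F_g$, and $d$ is independent of $X-ad$.

If $N_*=O(N)$, then $s\log k=o(N)$, so w.o.p.
$$\|X\|=1+o(1),\qquad\|d\|=1+o(1),\qquad\langle d,X\rangle=a+o(s^{-1/2}). \tag{2}$$

We write
$$A_g=\tfrac NmD_gD_g^T-I,\qquad C_g=D_gD_g^T-\kappa^2I,\qquad q_g=Y^TC_gY.$$

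**Lemma 5.** *Let $N=o(sm)$ and fix $H$. W.o.p., $\|\sum_gp_gA_g\|=o(1)$ uniformly over $p\in[0,H/s]^k$ with at most $2s$ nonzero entries.*

*Proof.* Apply (F3), with $x$ a large multiple of $s\log k$, to $\sqrt N D_J$ for every $|J|\le2s$. Since $N+s\log k=o(sm)$, we get $\|\sum_{g\in J}A_g\|=o(s)$ uniformly. Each admissible $p$ is $H/s$ times a convex combination of indicators of such sets. ∎

### A.2 Group weights and their response to attacks

In this subsection we assume only condition a) of Theorem 1. It implies
$$\kappa^2=(1+o(1))\tfrac mN,\qquad s\kappa^2\to\infty,\qquad b_k=O(1/s),\qquad\varepsilon=O(1/(s\kappa)).$$
Fix a constant $H\ge1$ and define
$$M(p)=I+\kappa^{-2}\sum_gp_gC_g,\qquad B_J=\{p\in[0,H/s]^k:\operatorname{supp}p\subseteq J\}.$$
Since $C_g=\frac mNA_g-\lambda I$, Lemma 5 gives a deterministic $\omega=o(1)$ such that w.o.p.
$$\|M(p)-I\|\le\omega\quad(p\in B_J,\ |J|\le2s),\qquad\text{and hence}\quad\|C_g\|\le\omega s\kappa^2. \tag{3}$$

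Call $(p,v)$ a *$J$-solution for $y$* if $M(p)v=y$ and $p$ maximizes $\bar p\mapsto\sum_g\bar p_g\,v^TC_gv$ over $B_J$. These are the first order conditions for minimizing $y^TM(p)^{-1}y$ over $B_J$. Hence solutions exist under (3).

**Lemma 6.** *Suppose $\|M(\cdot)-I\|\le\omega\le\frac14$ on $B_J$. Let $(p,v)$ and $(p',v')$ be $J$-solutions for $y$ and $y+\xi$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{C_jv:j\in J\}$. Then $\|v'-v\|\le2\|\xi\|$, and for every vector $c$,*
$$|\langle c,v'-v-\xi\rangle|\le(2\omega\|c\|+4\|\Pi c\|)\,\|\xi\|.$$

*Proof.* Put $u=v'-v$, $M=M(p)$ and $M'=M(p')$. Then
$$2\langle u,\xi\rangle=u^T(M+M')u+v'^T(M'-M)v'+v^T(M-M')v.$$
The last two terms are nonnegative by maximality, so $(1-\omega)\|u\|\le\|\xi\|$.

Next, $\xi=M'u+b$, where $b=(M'-M)v$ lies in the range of $\Pi$. Thus $\|b\|\le4\|\xi\|$. The identity $u-\xi=(I-M')u-b$ gives the second claim. ∎

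In particular, $v$ is a function $v_J(y)$ of $y$ and $D_J$ alone. We set $v_J=0$ if the hypothesis of Lemma 6 fails, which is an event determined by $D_J$.

**Lemma 7.** *Let $w,w'$ be $\mathcal F_g$-measurable, with $\|w\|+\|w'\|=O(1)$ and $\langle d,w\rangle=O(s^{-1/2})$ w.o.p. Let $\Pi$ be an $\mathcal F_g$-measurable orthogonal projection of rank at most $2s$. Then w.o.p.*
$$\|C_gw\|=\kappa\|w\|+o(\kappa),\qquad\|\Pi C_gw\|=o(\kappa),$$
$$w^TC_gw-w'^TC_gw'=\langle d,w\rangle^2-\langle d,w'\rangle^2+O(\|w-w'\|/s).$$

*Proof.* Condition on $\mathcal F_g$. For a unit vector $z$,
$$D'D'^Tz=\sigma^2z+\sigma n,\qquad N\sigma^2\sim\chi^2_{m-1},\qquad n\sim\mathcal N\big(0,(I-zz^T)/N\big).$$
W.o.p. we have $\sigma^2-\kappa^2=O(1/s)$, $\|n\|=1+o(1)$ and $\|\Pi n\|=o(1)$. Take $z$ parallel to $w$. Since $s^{-1/2}=o(\kappa)$, we get $C_gw=\kappa\|w\|n+o(\kappa)$, which proves the first line.

For the second line, $ww^T-w'w'^T$ has at most two nonzero eigenvalues, both $O(\|w-w'\|)$. Apply $z^T(D'D'^T-\kappa^2I)z=O(1/s)$ to the corresponding eigenvectors. ∎

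The next proposition is the main step. It says that each group reacts only to its own score $q_g$ and its own weight.

**Proposition 8.** *Fix $L$. W.o.p., uniformly over $J\supseteq S$ with $|J\setminus S|\le L$, over $\|E\|\le\varepsilon$, over $J$-solutions $(p,v)$ for $Y$, and over $g\le k$,*
$$v^TC_gv=q_g-2p_g+o(1/s).$$

*Proof.* Fix $J$ and $g$. Put $T=J\setminus\{g\}$, $v_0=v_T(X-ad)$ and $v_1=v_T(X)$. Let $\Pi_i$ project onto $\operatorname{span}\{C_jv_i:j\in T\}$.

*Step 1: estimates not involving the attack.* The pair $(v_0,\Pi_0)$ is independent of $d$. Hence w.o.p. $\langle d,v_0\rangle=o(s^{-1/2})$ and $\|\Pi_0d\|=o(1)$. Lemma 6 with $c=d$ and $\xi=ad$ gives
$$\langle d,v_1\rangle=a+o(s^{-1/2}).$$
Also $\|v_1-X\|=O(\omega)$ by (3). Both $v_1$ and $\Pi_1$ are $\mathcal F_g$-measurable. Put $c=C_gv_1$. By (2) and Lemma 7, applied to $v_1$ and to $v_1-X$,
$$\begin{gathered}v_1^TC_gv_1=X^TC_gX+o(1/s),\qquad\|c\|=(1+o(1))\kappa,\\ \|c-C_gX\|=o(\kappa),\qquad\|\Pi_1c\|=o(\kappa).\end{gathered} \tag{4}$$
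There are at most $(k+1)^{L+1}$ pairs $(J,g)$, so (4) holds for all of them w.o.p. The rest of the proof is deterministic.

*Step 2: restoring the group and the attack.* Setting the $g$-th weight to zero turns $(p,v)$ into a $T$-solution for $X+\xi$, where
$$\xi=E-\kappa^{-2}p_g(c+C_gu),\qquad u=v-v_1.$$
We have $\kappa^{-2}p_g\|C_g\|\le\omega$ by (3). Lemma 6 therefore yields
$$\|u\|\le2\|\xi\|\le O(1/(s\kappa))+2\omega\|u\|.$$
So $\|u\|$ and $\|\xi\|$ are $O(1/(s\kappa))$. The second part of Lemma 6 and (4) now give
$$\langle c,u\rangle=\langle c,\xi\rangle+o(1/s)=\langle C_gX,E\rangle-p_g+o(1/s).$$
By (3), both $u^TC_gu$ and $E^TC_gE$ are $o(1/s)$. Hence
$$v^TC_gv=v_1^TC_gv_1+2\langle c,u\rangle+u^TC_gu=q_g-2p_g+o(1/s).\qquad∎$$

**Lemma 9.** *W.h.p., uniformly in $g$ and $\|E\|\le\varepsilon$,*
$$q_g=e_g-\lambda+z_g+t_g+o(1/s),\qquad t_g=2\langle C_gX,E\rangle,$$
*where:*

1) $\max_gz_g\le b_k+o(1/s)$ *and* $\max_{g\in S}|z_g|\le b_s+o(1/s)$;

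2) *for every fixed $\ell$, any $\ell$ distinct groups satisfy* $\sum t_g^2\le(4+o(1))\kappa^2\varepsilon^2$.

*In particular $t_g=O(1/s)$, and for every fixed $\eta>0$ only boundedly many groups have $|t_g|\ge\eta/s$.*

*Proof.* We have $X^TC_gX=\langle d,X\rangle^2+\|X\|^2(\chi_g/N-\kappa^2)$ with $\chi_g\sim\chi^2_{m-1}$. By (2) and (3), the expansion holds with $z_g=(\chi_g-m+1)/N$.

Part 1) follows from (F2) and a union bound, with $x=\log k+\sqrt{\log k}$ and $x=\log s+\sqrt{\log s}$, respectively.

For part 2), apply Lemma 7 with $w=X$ and $\Pi$ the projection onto $C_jX$, $j\ne g$. This shows that $\langle C_gX,C_jX\rangle=\kappa^2(\mathbf 1_{g=j}+o(1))$ uniformly. So the Gram matrix of any $\ell$ of these vectors has norm $(1+o(1))\kappa^2$. ∎

From now on, choose $H$ so that w.h.p. $q_g\le H/s$ for all $g$ and all $\|E\|\le\varepsilon$. We next remove the artificial upper bound on the weights.

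**Lemma 10.** *On the events above, let $J$ be as in Proposition 8, and suppose $\sum_{g\in J}(q_g)_+\le\frac32$. Let $v=v_J(Y)$. Then $\nu=v/\|v\|$ is a dual solution for $J$. Every minimizer restricted to $J$ has nonzero residual and satisfies $2\kappa\|\hat\Gamma_g\|=(q_g+o(1/s))_+$ for $g\in J$.*

*Proof.* Let $(p,v)$ be any $J$-solution. If $p_g>0$, maximality gives $v^TC_gv\ge0$. Proposition 8 then gives
$$p_g\le 2H/(3s). \tag{5}$$
So no upper bound is attained. By maximality again, $v^TC_gv\le0$ on $J$, with equality when $p_g>0$. Therefore $\nu\in K_J$ and
$$2p_g=(q_g+o(1/s))_+\quad(g\in J),\qquad\sum_gp_g\le\tfrac34+o(1).$$
Set $\hat\Gamma_g=\kappa^{-2}p_gD_g^Tv$. Its residual is $(1-\sum_gp_g)v\ne0$, and $\kappa\|\hat\Gamma_g\|=p_g\|v\|$, where $\|v\|=1+o(1)$. Thus (1) holds, and this minimizer has the stated properties.

Any other minimizer satisfies (1) with the same $\nu$. Its blocks are therefore $\kappa^{-2}p'_gD_g^Tv$ and its residual is $p_0'v$, where the coefficients are nonnegative and $p_g'\,v^TC_gv=0$. Since $\langle Y,v\rangle=\|v\|^2$, we get $p_0'=1-\sum_gp_g'$. Hence $M(p')v=Y$.

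It follows that every point of the segment $[p,p']$ lying in $B_J$ gives a $J$-solution, and so obeys (5). By continuity the segment cannot leave $B_J$. The first part of the proof therefore applies to $p'$. ∎

### A.3 The pooled code and its robustness

*Proof of Theorem 1.* Given $E$, let $R=\{g:|t_g|\ge\zeta/(2s)\}$ and $J=S\cup R$. By Lemma 9, $|R|\le L$ for a constant $L$. By b), for large $k$,
$$q_g\le e_g-\zeta/(3s)\qquad(g\notin R).$$
Hence $\sum_{g\in J}(q_g)_+\le\sum_ge_g+LH/s\le\frac32$, and Lemma 10 applies.

For $g\notin J$ we have $q_g\le-\zeta/(3s)$, so $v^TC_gv<0$ by Proposition 8. The witness principle proves 1) and 2).

For 3), the groups in $R\setminus S$ contribute $O(1/s)$ in total. A group in $S$ contributes at most $\lambda+b_s+|t_g|+o(1/s)$. For every fixed $\eta>0$, Lemma 9 gives $\sum_{g\in S}|t_g|\le\eta+O_\eta(1/s)$. So this sum is $o(1)$. ∎

*Proof of Theorem 4, parts 1) and 2).* Theorem 1 applies, because $s\rho$ is bounded below. Write $\lambda=b_k+\theta\rho$. By flatness and Lemma 9,
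$$q_g\ge(1-\theta-o(1))\rho+t_g\quad(g\in S),\qquad q_j\le-(\theta-o(1))\rho+t_j\quad(j\notin S).$$
Note that $2\kappa\varepsilon_*=(\frac12+o(1))\rho$.

In 1), $\theta=\frac12$ and every $|t_g|\le(1-\zeta+o(1))\rho/2$. The scores are positive on $S$ and negative elsewhere, with a margin of order $1/s$.

In 2), $\theta=\frac14$ and $t_g^2+t_j^2\le((1-\zeta)^2+o(1))\rho^2/2$. Thus $|t_g|\le\rho/\sqrt2<3\rho/4$ and $|t_g-t_j|\le(1-\zeta+o(1))\rho$. Every active score exceeds both zero and every inactive score, with a margin of order $1/s$.

In both cases part 2) of Theorem 1 completes the proof. ∎

### A.4 Selection in every dimension above the threshold

*Proof of Theorem 3, part 1).* Choose a dual solution $\nu_S$ for $S$ as a function of $D_S$. It is independent of the inactive blocks and has norm at most one. By (F2), with probability at least $1-1/\log k$, all $j\notin S$ satisfy $\|D_j^T\nu_S\|<\kappa$. By the witness principle, it remains to show that no minimizer restricted to $S$ omits a group.

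Put $\delta=N/(sm)$. By passing to subsequences, we may assume that $\delta\to0$ or that $\delta$ is bounded below.

Suppose $\delta\to0$. Then condition a) holds and $\lambda=b_k+o(1/s)$. Lemma 9 gives $\rho-o(1/s)\le q_g\le e_g+o(1/s)$ on $S$. Lemma 10 with $J=S$ settles this case.

Now let $\delta$ be bounded below. Fix $g\in S$ and put $T=S\setminus\{g\}$ and $h=h_T$. The function $h$ is convex and 1-Lipschitz. Given $D_T$, the vector $X$ has a density, so almost surely $\nu=\nabla h(X)$ is the unique dual solution for $T$. If a minimizer omitted $g$, then $h_T(X)=h_S(X)$, which would force $\nu=\nu_S$. It therefore suffices to prove that $\|D_g^T\nu\|>\kappa$ w.o.p.

*Step 1: $\langle d,\nu\rangle\ge(1-o(1))a$.* Fix $\eta\in(0,1)$. Write $d=\sqrt{1-\eta}\,d_1+\sqrt\eta\,d_2$ with independent $d_1,d_2\sim\mathcal N(0,I/N)$. Put
$$X_0=X-ad,\qquad y=X_0+a\sqrt{1-\eta}\,d_1,\qquad\xi=a\sqrt\eta\,d_2,$$
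so that $X=y+\xi$. Let $\nu_0$ be a dual solution for $T$ at $y$. Let $\Pi$ project onto the orthogonal complement of $y$, $\nu_0$ and the vectors $D_jD_j^T\nu_0$, $j\in T$. It has corank at most $s+1$ and is independent of $\xi$.

W.o.p., $\|D_j\|_F^2=(1+o(1))m$ and $\|D_j\|^2\log k=o(m)$. By (F1), w.o.p.,
$$\|\Pi\xi\|^2=(1+o(1))\eta a^2,\qquad\|D_j^T\Pi\xi\|^2\le(1+o(1))\kappa^2\eta a^2\ \ (j\in T),\qquad\langle\xi,\nu_0\rangle=o(a^2).$$
The choice of $\Pi$ removes all cross terms from the constraints. Hence $(\nu_0+\Pi\xi)/\sqrt{1+(1+o(1))\eta a^2}$ lies in $K_T$. Since $h(y)\le\|y\|=1+o(1)$,
$$h(X)\ge\frac{h(y)+\eta a^2-o(a^2)}{\sqrt{1+(1+o(1))\eta a^2}}\ge h(y)+\frac{\eta a^2}2-o(a^2).$$
Given $D_T$, the variables $h(y)$ and $h(X_0+a\sqrt{1-\eta}\,d)$ have the same law. By (F1) they differ w.o.p. by $O(a\sqrt{\log k/N})=o(a^2)$. Convexity now gives
$$\langle d,\nu\rangle\ge\frac{h(X)-h(X_0+a\sqrt{1-\eta}\,d)}{a(1-\sqrt{1-\eta})}\ge\frac{1+\sqrt{1-\eta}}2\,a-o(a).$$
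Since $\eta$ is arbitrary, Step 1 follows.

*Step 2: the other columns.* By (2), (F2) and flatness, $\|D_j^TX\|^2=(1+o(1))\frac mN(1+\delta)$ for $j\in T$. So $(1-o(1))(1+\delta)^{-1/2}X\in K_T$, and
$$\|\nu\|\ge h(X)/\|X\|\ge(1-o(1))(1+\delta)^{-1/2}.$$
As $\nu$ is independent of $D'$, w.o.p.
$$\|D_g^T\nu\|^2=\langle d,\nu\rangle^2+\|D'^T\nu\|^2\ge(1-o(1))\frac mN\Big(\delta+\frac1{1+\delta}\Big).$$
The last factor equals $1+\delta^2/(1+\delta)$, while $\kappa^2=(1+o(1))m/N$. Hence $\|D_g^T\nu\|>\kappa$. ∎

### A.5 Lower bounds for arbitrary decoders

*Proof of Proposition 2.* Let $\Pi$ project onto the row space of $D_S$. Given $(D,X,S)$, the vector $\Gamma_S$ has mean $\Pi\Gamma_S$ and covariance $(I-\Pi)/(sm)$. Hence
$$\mathbb E\langle u,\Gamma\rangle^2\le\mathbb E\|\Pi\Gamma_S\|^2+\frac1{sm}\le\frac{N+1}{sm}.\qquad∎$$

For the rest of the appendix, $N_*=O(N)$ and $N=o(sm)$. Put $\tau=N/(s\sqrt m)$, so that $\log k=O(\tau^2)$.

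**Lemma 11.** *W.o.p., uniformly in $g$ and $j$,*
$$s^{-2}\langle A_g,A_j\rangle_F=(\mathbf 1_{g=j}+o(1))\tau^2,\qquad s^{-1}\operatorname{tr}A_g=o(\tau).$$

*Proof.* We have $\operatorname{tr}A_g=(\chi^2_{Nm}-Nm)/m$, so the trace bound follows from (F2).

As a function of $G=\sqrt ND_g$, the norm $\|A_g\|_F$ has gradient of length at most $2\|G\|/m$. Its mean square is $N(N+1)/m$. By the Gaussian Poincaré inequality its variance is $O((N+m)/m^2)$. So it equals $(1+o(1))N/\sqrt m$ in probability.

The convex set $\{\|G\|\le2(\sqrt N+\sqrt m)\}$ has overwhelming probability. On it the function has a Lipschitz constant $\ell$ with $\ell\sqrt{\log k}=o(N/\sqrt m)$. Applying (F1) to a Lipschitz extension shows that the estimate holds w.o.p.

The same argument gives $\|A_g-A_j\|_F^2=(2+o(1))N^2/m$ for $g\ne j$. Polarization finishes the proof. ∎

Consider weights $w\in[0,1]^k$ with at most $s+1$ nonzero entries and sum $|w|\ge s-1$. Define
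$$W_w=I+\frac1{|w|}\sum_gw_gA_g,\qquad P_w=\mathcal N(0,W_w/N).$$
In both $\mathcal M_s$ and $\mathcal M_{s+1}$, the law of $X$ given $(D,S)$ is $P_{1_S}$. By Lemmas 5 and 11, w.o.p. and uniformly in $w$, we have $\|W_w-I\|=o(1)$ and $\|W_w-I\|_F=o(s\tau)$. So whenever both weight vectors are admissible,
$$W_{w+t1_g}-W_w=\frac{t\,(A_g-(W_w-I))}{|w|+t}=\frac tsA_g+o(\tau)\quad\text{in Frobenius norm}. \tag{6}$$

*Proof of Theorem 3, part 2).* A decoder can discard rows, so we may take $N=\lfloor(1-\zeta)N_*\rfloor$. The prior on $S$ is uniform, so maximum likelihood is optimal. We show that w.h.p. some swap of $g\in S$ with $j\notin S$ increases the likelihood.

Condition on $S$ and put $W=W_{1_S}$. The vector $Z=\sqrt N\,W^{-1/2}X$ is standard Gaussian and independent of $D$. Let
$$\Delta=(A_j-A_g)/s,\qquad\tilde\Delta=W^{-1/2}\Delta W^{-1/2},\qquad V=I-(I+\tilde\Delta)^{-1}.$$
The log-likelihood ratio of the swap is $\ell_{gj}=\frac12Z^TVZ-\frac12\log\det(I+\tilde\Delta)$.

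We have $\|\Delta\|=o(1)$ and $\|\Delta\|_F^2=(2+o(1))\tau^2$. Hence $\|V-\Delta\|=o(1)$ and $\|V-\Delta\|_F=o(\tau)$. A second order expansion in the eigenvalues of $\tilde\Delta$ gives
$$\tfrac12\operatorname{tr}V-\tfrac12\log\det(I+\tilde\Delta)=-(\tfrac12+o(1))\tau^2.$$
Apply (F4) to $V-\Delta$, and use $\operatorname{tr}\Delta=o(\tau)$. W.o.p., uniformly over swaps,
$$\ell_{gj}=\frac{\|Z\|^2}{2sm}(\chi_j-\chi_g)-\frac{\tau^2}2+o(\tau^2),\qquad\chi_i=\frac{N\|D_i^TZ\|^2}{\|Z\|^2}.$$
Given $Z$, the $\chi_i$ are independent $\chi^2_m$ variables. By the moderate deviation estimate in (F2), w.h.p.
$$\max_{j\notin S}\chi_j-\min_{g\in S}\chi_g\ge(1-o(1))N_*/s.$$
Since $\|Z\|^2=(1+o(1))N$, we get $\max_{g,j}\ell_{gj}\ge\frac{\tau^2}2\big(N_*/N-1-o(1)\big)>0$. ∎

For attacks we use the link between adversarial error and optimal transport [Bhagoji et al., 2019]: we couple signals with different supports so that they are close. A direct Gaussian coupling would miss the factor $1-N_*/N$. To obtain it, we show that partially switching one group on or off costs almost nothing when that group is chosen at random.

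**Lemma 12.** *Let $n\le k$, and let $W$ and all $W+\Delta_i$, $i\le n$, be symmetric matrices within $o(1)$ of $I$ in operator norm. Suppose that, uniformly,*
$$\|\Delta_i\|_F^2\le4\log n+o(\tau^2),\qquad\langle\Delta_i,\Delta_j\rangle_F=o(\tau^2)\quad(i\ne j).$$
*Then $\mathcal W_2\big(\mathcal N(0,W),\frac1n\sum_i\mathcal N(0,W+\Delta_i)\big)=o(\tau)$.*

*Proof.* Conjugation by $W^{-1/2}$ changes each $\Delta_i$ by $o(\tau)$ in Frobenius norm, so we may assume $W=I$. Let $P=\mathcal N(0,I)$, $Q_i=\mathcal N(0,I+\Delta_i)$ and $\Lambda_i=dQ_i/dP$.

Under $Q_i$, the variable $\log\Lambda_i$ has the law of $\frac12Z^T\Delta_iZ-\frac12\log\det(I+\Delta_i)$. Its mean is $(\frac14+o(1))\|\Delta_i\|_F^2$ and its standard deviation is $O(\tau)$. Hence
$$\mathbb E_{Q_i}(\log\Lambda_i-\log n)_+=o(\tau^2).$$
For $j\ne i$, Gaussian integration and the power series of $\log\det$ give
$$\log\mathbb E_{Q_i}\Lambda_j=-\tfrac12\log\det(I-\Delta_i\Delta_j)=\tfrac12\langle\Delta_i,\Delta_j\rangle_F+o(\tau^2)=o(\tau^2).$$
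Now use $\log(x+y)\le(\log x)_++\log(1+y)$ and Jensen's inequality:
$$\mathbb E_{Q_i}\log\Big(\frac1n\sum_j\Lambda_j\Big)\le\mathbb E_{Q_i}(\log\Lambda_i-\log n)_++\log\Big(1+\max_{j\ne i}\mathbb E_{Q_i}\Lambda_j\Big)=o(\tau^2).$$
Averaging over $i$ gives $\mathrm{KL}(\frac1n\sum_iQ_i\|P)=o(\tau^2)$. The claim follows from (F5). ∎

*Proof of Theorem 4, parts 3) and 4).* Fix $D$ in the events of Lemmas 5 and 11. Put
$$\alpha=\frac{2\sqrt{\log k}}\tau,\qquad\beta=1-\frac{2\sqrt{\log s}}\tau.$$
Then $0<\alpha<\beta<1$, $\beta-\alpha=1-N_*/N$, and $\varepsilon_*=(\beta-\alpha)\tau/(4\sqrt N)$. By (6) and Lemmas 11 and 12, each of the following operations replaces $P_w$ by a mixture at $\mathcal W_2$ distance $o(\varepsilon_*)$ from it:

(i) raising one of $k-s$ zero weights, chosen uniformly, to $\alpha$;

(ii) lowering one of $s$ or $s+1$ unit weights, chosen uniformly, to $\beta$.

We also couple $P_w$ and $P_{w'}$ directly, by $U=W_w^{1/2}Z/\sqrt N$ and $U'=W_{w'}^{1/2}Z/\sqrt N$. The matrix $B=W_w^{1/2}-W_{w'}^{1/2}$ has $\|B\|=o(1)$ and satisfies $W_w^{1/2}B+BW_{w'}^{1/2}=W_w-W_{w'}$. Hence $\|B\|_F=(\frac12+o(1))\|W_w-W_{w'}\|_F$. By (F1), w.h.p.
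$$\|U-U'\|\le\frac{(1+o(1))\|W_w-W_{w'}\|_F}{2\sqrt N}+o(\varepsilon_*). \tag{7}$$

For 3), choose a uniform $s$-set $S$ and a uniform $j\notin S$. Put $S'=S\cup\{j\}$, and take
$$w=1_S+\alpha1_j,\qquad w'=1_S+\beta1_j.$$
By (6) and (7), $\|U-U'\|\le(2+o(1))\varepsilon_*$ w.h.p. By (i), the law of $U$ given $S$ is within $o(\varepsilon_*)$ of $P_{1_S}$. By (ii), the law of $U'$ given $S'$ is within $o(\varepsilon_*)$ of $P_{1_{S'}}$.

For 4), choose a uniform $(s-1)$-set $T$ and a uniform ordered pair $g\ne j$ outside it. Put $S=T\cup\{g\}$ and $S'=T\cup\{j\}$, and take
$$w=1_T+\beta1_g+\alpha1_j,\qquad w'=1_T+\alpha1_g+\beta1_j.$$
Now $W_w-W_{w'}=(\beta-\alpha)(A_g-A_j)/|w|$, so $\|U-U'\|\le(2\sqrt2+o(1))\varepsilon_*$ w.h.p. The law of $U$ given $S$ arises from $P_{1_S}$ by (ii) followed by (i). By convexity of $\mathcal W_2^2$ and the triangle inequality, it is within $o(\varepsilon_*)$ of $P_{1_S}$. The same holds for $U'$ and $S'$.

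In both cases, draw $X$ given $(S,U)$ and $X'$ given $(S',U')$ from the corresponding optimal couplings. Then $(S,X)$ and $(S',X')$ have exactly the laws of the respective Gaussian models given $D$, and $S\ne S'$ always. By Markov's inequality, $\|X-U\|+\|X'-U'\|=o(\varepsilon_*)$ w.h.p.

Thus w.h.p. $\|X-X'\|\le2\varepsilon$, where $\varepsilon$ is the radius in 3) or 4). The midpoint $(X+X')/2$ is then an admissible attacked input for both signals, so a decoder withstands $\varepsilon$ for at most one of them. The two success probabilities sum to at most $1+o(1)$. Averaging over $D$ completes the proof. ∎
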